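# Relative Hessians of convex functions and second-order optimality conditions for their differences

Claude

*Autonomous unpublished manuscript*

**Abstract** Take finitely many finite-valued convex functions on $\mathbb R^m$, and let $\mu$ be the Monge–Ampère measure of their sum. We show that at $\mu$-almost every point of differentiability, the singular part of $\mu$ included, the functions have Hessians relative to one another. The determinants of these matrices give the densities of all mixed Monge–Ampère measures, and their extreme eigenvalues give the extreme limiting ratios of linearisation errors. At almost every other point, the densities are integrals of determinants over the subdifferential. For almost every linear perturbation of a difference of two finite-valued convex functions, local optimality is then equivalent to a first-order inclusion together with the positive definiteness of one matrix.

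**Keywords** Diff-convex · Optimality · Alexandrov's theorem · Mixed Monge–Ampère measure

**Mathematics Subject Classification** 26B25 · 52A39 · 90C26 · 90C46

## 1 Introduction

Consider $f:=g-h$ for finite-valued convex functions $g$ and $h$ on $\mathbb R^m$. The optimality of a point $y$ for $f$ is governed by the inclusions
$$\partial_\varepsilon h(y)\subset\partial_\varepsilon g(y).\tag{1}$$
Hiriart-Urruty [14] proved that they hold for all $\varepsilon\ge0$ exactly at global minimisers, and Dür [11] that their validity for small $\varepsilon$ implies local optimality. Converses are due to Bomze and Lemaréchal [4] and to Valkonen [19], who also characterised strict local minimisers.

For smooth functions with positive definite Hessians, the sets in (1) are asymptotically ellipsoids. Apart from borderline cases, the infinitely many inclusions then reduce to a comparison of two gradients and two matrices. We ask whether this reduction survives for arbitrary $g$ and $h$.

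Alexandrov's theorem [2] provides Hessians Lebesgue-almost everywhere, but this is the wrong measure for optimisation. When $v$ is distributed by Lebesgue measure, the minimiser of $g-\langle v,\cdot\rangle$ is distributed by the Monge–Ampère measure of $g$. Even for continuously differentiable $g$, that measure may be carried by points without a Hessian. Generic optimality conditions have been obtained for convex and lower-$C^2$ functions [10] and for semialgebraic functions [9]. Neither class contains all differences of convex functions.

Our main result is a counterpart of Alexandrov's theorem for the Monge–Ampère measure. Finitely many convex functions have Hessians *relative to one another* at almost every point of differentiability, with respect to the Monge–Ampère measure of their sum. No doubling condition or strict convexity is assumed. One consequence is that, on the differentiability set, every inequality between mixed discriminants holds for the densities of mixed Monge–Ampère measures, singular parts included. We extend the result to points of non-differentiability, and obtain the desired matrix form of (1) for almost every linear perturbation of $f$.

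Notation is fixed in Sect. 2, and relative Hessians are constructed in Sect. 3. Section 4 treats points of non-differentiability, and Sect. 5 local optimality. In Sect. 6 we discuss convex bodies and related work.

## 2 Definitions

We write $|A|$ for Lebesgue measure, $B(x,r)$ for a closed ball, and $A\succeq0$ or $A\succ0$ for a positive semidefinite or definite symmetric matrix. For standard convex analysis we refer to [17].

Let $g:\mathbb R^m\to\mathbb R$ be convex, with conjugate $g^*$. We set
$$E_g(x,z):=g(x)+g^*(z)-\langle z,x\rangle\ge0,\qquad \partial_\varepsilon g(x):=\{z\mid E_g(x,z)\le\varepsilon\}.$$
If $z\in\partial g(y)$, then $E_g(x,z)$ is the linearisation error $g(x)-g(y)-\langle z,x-y\rangle$. The sets $\partial_\varepsilon g(x)$ are compact and convex. As $E_g(x,\cdot)$ is convex with minimum zero,
$$|\partial_{K\varepsilon}g(x)|\le K^m|\partial_\varepsilon g(x)|\quad\text{for }K\ge1.\tag{2}$$
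For any function $f$, differentiable at $y$ in the first formula, we put
$$e_f(x;y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle,\qquad \Delta_df(x):=f(x+d)+f(x-d)-2f(x).$$

The range $\mathcal R(\partial g)$ differs from the convex set $\operatorname{dom}g^*$ by a null set. For almost every $z$ in it, $\nabla g^*(z)$ exists and is the only minimiser of $g-\langle z,\cdot\rangle$. The Monge–Ampère measure of $g$ is the Radon measure
$$\mu_g(Y):=|\partial g(Y)|=|\{z\mid\nabla g^*(z)\in Y\}|.$$

We call $g$ *full* if $\mu_g\ne0$. In that case $\partial_\varepsilon g(x)$ has interior points for $\varepsilon>0$, and the distributional Hessian satisfies $\langle\nabla^2g,\varphi\rangle\succ0$ for some test function $\varphi\ge0$. Any $g$ becomes, after a rotation and the subtraction of a linear function, either a constant or a full function of some of the coordinates.

**Assumption 1** The functions $u_1,\dots,u_k:\mathbb R^m\to\mathbb R$ are convex. We write $u_t:=\sum_it_iu_i$ for $t\in\mathbb R^k$, and use the same convention for other indexed families. With $\mathbf 1:=(1,\dots,1)$, we set $u:=u_{\mathbf 1}$ and $\mu:=\mu_u$. The set where $u$, and hence every $u_i$, is differentiable is denoted by $D$.

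It is classical, and also follows from Lemma 1 below, that $\mu_{u_t}$ is a homogeneous polynomial of degree $m$ in $t\ge0$. Its coefficients are non-negative measures which, up to multinomial factors, are the *mixed Monge–Ampère measures*. In particular,
$$\mu_{g+sh}\ge\mu_g+s^m\mu_h\quad\text{for convex }g,h\text{ and }s\ge0.\tag{3}$$
The coefficients are dominated by $\mu$. Hence there are homogeneous polynomials $P_y$ of degree $m$, Borel in $y$, with
$$d\mu_{u_t}(y)=P_y(t)\,d\mu(y)\quad\text{for }t\ge0,\qquad P_y(\mathbf 1)=1.\tag{4}$$

## 3 Relative Hessians

The main result is the following.

**Theorem 1** *For $\mu$-almost every $y\in D$ there are $m\times m$ matrices $A_1(y),\dots,A_k(y)\succeq0$ with sum $I$ such that, for all $t\in\mathbb R^k$,*
$$P_y(t)=\det A_t(y)\tag{5}$$
*and*
$$\liminf_{x\to y}\frac{e_{u_t}(x;y)}{e_u(x;y)}=\lambda_{\min}(A_t(y)).\tag{6}$$

For $\mu$-almost every $y\in D$, the denominator in (6) is positive for all $x\ne y$. Replacing $t$ by $-t$ shows that the upper limit is $\lambda_{\max}(A_t(y))$.

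The proof magnifies the functions about $y$, in coordinates adapted to the $\varepsilon$-subdifferentials. The limit functions need not be quadratic, or even differentiable. Lemma 1 provides a measure that records how their subgradients are paired. Lemmas 2–4 construct the limit, and Lemma 5, the central step, shows that it is rigid.

Let
$$\Gamma:=\{(y,p_1,\dots,p_k)\mid p_i\in\partial u_i(y)\text{ for all }i\}.$$
A *lift* of $(u_1,\dots,u_k)$ is a homogeneous polynomial $t\mapsto\gamma_t$ of degree $m$, with non-negative Radon measures on $\Gamma$ as coefficients, such that for each $t\ge0$ the map $p_t$ takes $\gamma_t$ to Lebesgue measure on $\mathcal R(\partial u_t)$. Since $p_t\in\partial u_t(y)$, this is equivalent to
$$\int\psi(y,p_t)\,d\gamma_t=\int_{\mathcal R(\partial u_t)}\psi(\nabla u_t^*(z),z)\,dz\quad\text{for all }\psi\in C_c(\mathbb R^{2m}).\tag{7}$$
The $y$-marginal of $\gamma_t$ is thus $\mu_{u_t}$.

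**Lemma 1** *Lifts exist. If convex functions $u_i^j$ converge locally uniformly to $u_i$, then any sequence of lifts of $(u_1^j,\dots,u_k^j)$ has a subsequence whose coefficients converge vaguely to those of a lift of $(u_1,\dots,u_k)$.*

*Proof* We begin with the second claim. Over a bounded set of points $y$, the subgradients are uniformly bounded, and therefore so are the masses. A subsequence thus converges vaguely to measures carried by $\Gamma$.

For almost every $z$, the function $u_t-\langle z,\cdot\rangle$ has either one minimiser or none. In the first case, $u_t^j-\langle z,\cdot\rangle$ has minimisers for large $j$, and they converge to it. In the second, any minimisers leave every bounded set. Dominated convergence therefore preserves (7).

For smooth strongly convex functions, the image of $\det\nabla^2u_t(y)\,dy$ under $y\mapsto(y,\nabla u_1(y),\dots,\nabla u_k(y))$ is a lift, because mixed discriminants of positive semidefinite matrices are non-negative. Existence follows by approximation. □

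Suppose that $u$ is full. We call $Q=\partial_\varepsilon u(x)$ a *section* of level $\varepsilon>0$. Its *core* $Q^\theta$ is its image under the homothety of ratio $\theta\in(0,1)$ about its centroid. The next lemma adapts the cap covering argument of Ewald, Larman and Rogers [12].

**Lemma 2** *There is $K=K(m,\theta)$ with the following property. Every family of sections with bounded levels has a countable subfamily $\{\partial_{\varepsilon_j}u(x_j)\}$ with disjoint cores, such that each member of the family lies in some $\partial_{K\varepsilon_j}u(x_j)$.*

*Proof* Let $Q=\partial_\varepsilon u(x)$ and $Q'=\partial_{\varepsilon'}u(x')$, with $\varepsilon'\le2\varepsilon$, and let $z\in Q\cap(Q')^\theta$. Put $\eta:=(1-\theta)/(m+1)$. The centroid $b$ of $Q'$ satisfies $b-Q'\subset m(Q'-b)$. Hence for each $z'\in Q'$, the point $z'':=z-\eta(z'-z)$ lies in $Q'$.

The expression $\eta u^*(z')+u^*(z'')-(1+\eta)u^*(z)$ is unchanged when $u^*$ is replaced by $E_u(x,\cdot)$ or by $E_u(x',\cdot)$. Therefore
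$$\eta E_u(x,z')-(1+\eta)\varepsilon\le(1+\eta)\varepsilon'.$$
This gives $Q'\subset\partial_{K\varepsilon}u(x)$ for $K:=3(1+1/\eta)$.

Now make Vitali's selection: run through the dyadic ranges of levels in decreasing order, each time adding a maximal subfamily that keeps the cores disjoint. □

For $z\in\operatorname{int}\operatorname{dom}u^*$, define the symmetric convex body
$$M_\varepsilon(z):=\{d\mid\Delta_du^*(z)\le\varepsilon\}.$$

**Lemma 3** *Let $u$ be full and $X\subset D$ compact. For $\mu$-almost every $y\in X$, the following hold with $z:=\nabla u(y)$.*

(i) *$|\partial_\varepsilon u(y)\setminus\nabla u(X)|=o(|\partial_\varepsilon u(y)|)$ as $\varepsilon\searrow0$.*

(ii) *There are $i_0$ and $\varepsilon_j\searrow0$ such that*
$$\partial_{16^i\varepsilon_j}u(y)-z\subset8^iM_{\varepsilon_j}(z)\quad\text{for all integers }i\ge i_0\text{ with }16^i\varepsilon_j\le1.\tag{8}$$

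*Proof* It suffices to show that the exceptional points $z$ form a Lebesgue null subset of the compact set $Z:=\nabla u(X)$.

(i) Fix $\delta\in(0,1)$ and an open set $O\supset Z$. Let $Z_\delta$ consist of those $z=\nabla u(y)$, $y\in X$, for which $Q=\partial_\varepsilon u(y)$ satisfies $|Q\setminus Z|>\delta|Q|$ for arbitrarily small $\varepsilon$. These sections shrink to $\{z\}$, so $Z_\delta$ is covered by such sections that lie in $O$ and have level at most one.

Choose $\theta^m=1-\delta/2$, so that $|Q^\theta\setminus Z|\ge\delta|Q|/2$. By Lemma 2 and (2), the outer measure of $Z_\delta$ is at most $2K^m|O\setminus Z|/\delta$. This can be made arbitrarily small.

(ii) Fix $R>0$, and let $n=2^i\ge2m$ and $n^4\varepsilon\le1$. Apply Lemma 2 with $\theta=1/2$ to the sections $\partial_{n^4\varepsilon}u(y)$, $\|y\|\le R$. They lie in a fixed bounded set. Hence each is contained in one of countably many sections $Q$ of level $Kn^4\varepsilon$, whose volumes have a sum bounded independently of $n$ and $\varepsilon$. We claim that each such $Q=\partial_{Kn^4\varepsilon}u(x)$ satisfies
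$$|\{z\in Q\mid Q-Q\not\subset n^3M_\varepsilon(z)\}|\le C|Q|/n,\tag{9}$$
where $C$ denotes constants depending only on $m$.

By affine invariance and John's theorem, we may assume $B(0,1)\subset Q\subset B(0,m)$. The convex function $E_u(x,\cdot)$ has values in $[0,Kn^4\varepsilon]$ on $Q$, so it is $Kn^5\varepsilon$-Lipschitz on $(1-1/n)Q$. Let $d$ be $2m^2n^{-3}$ times a coordinate vector, so that $\|d\|\le1/n$. Integration along lines parallel to $d$ gives
$$\int_{(1-2/n)Q}\Delta_du^*(z)\,dz\le Cn^5\varepsilon\|d\|^2\le C\varepsilon/n.$$
Thus, for $z$ outside a subset of $Q$ of measure $C/n$, all $m$ vectors $d$ belong to $M_\varepsilon(z)$. The convex hull of the vectors $\pm n^3d$ contains $Q-Q$, which proves (9).

Now sum over $Q$ and $i\ge i_0$. For each fixed $\varepsilon$, the points $z=\nabla u(y)$, $\|y\|\le R$, that violate (8) lie in a set of measure $C_R2^{-i_0}$. By Fatou's lemma, the same bound holds for the points that violate (8) for all but finitely many $\varepsilon\in\{1,1/2,1/3,\dots\}$. Let $i_0\to\infty$. □

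**Lemma 4** *Let $u$ be full, and let $y\mapsto P_y$ be continuous on the compact set $X\subset D$. For $\mu$-almost every $y\in X$ there are $\varepsilon_j\searrow0$ and invertible matrices $T_j$ such that the functions*
$$u_i^j(x):=e_{u_i}(y+T_jx;y)/\varepsilon_j$$
*converge locally uniformly to convex functions $U_i:\mathbb R^m\to\mathbb R$. With $u^j:=\sum_iu_i^j$, $U:=\sum_iU_i$ and $X_j:=T_j^{-1}(X-y)$, moreover:*

(i) *$U(x)\ge\|x\|-1$.*

(ii) *$\mu_{u^j}(B(0,R)\setminus X_j)\to0$ for every $R$.*

(iii) *$(U_1,\dots,U_k)$ has a lift of the form $t\mapsto P_y(t)\gamma$.*

*Proof* Take $y$, $z$ and $\varepsilon_j$ from Lemma 3, with $u^*$ differentiable at $z$. Choose matrices $L_j$ with
$$B(0,1)\subset L_j^{-1}M_{\varepsilon_j}(z)\subset B(0,\sqrt m),$$
and put $T_j:=\varepsilon_jL_j^{-\top}$. Then $(u^j)^*(\zeta)=E_u(y,z+L_j\zeta)/\varepsilon_j$. This function is non-negative, vanishes at zero, and is at most one on $B(0,1)$. Hence $u^j(x)\ge\|x\|-1$.

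For $i\ge i_0$ and large $j$, (8) and convexity give
$$(u^j)^*(\zeta)\ge2^i\|\zeta\|/\sqrt m-16^i,$$
so $u^j\le16^i$ on $B(0,2^i/\sqrt m)$. The summands of $u^j$ are non-negative and convex, so along a subsequence they converge locally uniformly on $\mathbb R^m$. This proves (i).

Given $R$, there is $C$ such that $\partial u^j(B(0,R))\subset\partial_Cu^j(0)$ for all $j$. Therefore
$$\mu_{u^j}(B(0,R)\setminus X_j)\le|\partial_Cu^j(0)\setminus\nabla u^j(X_j)|.$$
The sets $\partial_Cu^j(0)$ are uniformly bounded, so (ii) follows from Lemma 3(i).

Finally, $y$ is the only zero of the convex function $e_u(\cdot;y)$, and $e_u(y+T_jx;y)\to0$ uniformly for $\|x\|\le1$. Thus $T_j\to0$. Take lifts $\gamma^j$ of the rescaled functions. Over $X_j$ the subgradients are unique, so a lift is determined there by its marginal. The rescaling multiplies all Monge–Ampère measures by the same factor, and (4) gives
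$$d\gamma_t^j=P_{y+T_jx}(t)\,d\gamma_{\mathbf 1}^j\quad\text{over }x\in X_j.$$
This density tends to $P_y(t)$ uniformly for bounded $x$. By (ii), the mass of $\gamma_t^j$ over $B(0,R)\setminus X_j$ tends to zero. Lemma 1 now gives (iii). □

**Lemma 5** *Let $U,F:\mathbb R^m\to\mathbb R$ be convex, with $U$ full. Let $\gamma$ be a Borel measure on $\{(y,p,q)\mid p\in\partial U(y),\ q\in\partial F(y)\}$, and $P$ a monic polynomial of degree $m$. Suppose that for every rational $s>0$,*
$$q+sp\ \text{ takes }\ P(s)\gamma\ \text{ to Lebesgue measure on }\mathcal R(\partial(F+sU)).\tag{10}$$
*Then $\nabla^2F=(\nabla^2U)N$ in distributions, for a constant matrix $N$ with $\det(sI+N)=P(s)$.*

*Proof* We use induction on $m$. Write $F_s:=F+sU$, and let $\lambda\ge0$ be the largest number for which $F_{-\lambda}$ is convex. If $\kappa$ is the $y$-marginal of $\gamma$, then (10) gives
$$\mu_{F_s}=P(s)\kappa\tag{11}$$
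for rational $s>0$. Both sides are polynomials, so (11) holds for all $s\ge-\lambda$. The leading coefficients give $\kappa=\mu_U$, and (3) gives $P(s)>0$ for $s>-\lambda$.

*Step 1: (10) holds for all $s>-\lambda$.* For $x\in\mathbb R^m$ and $\tau>0$, put
$$J(s):=\int e^{-\tau E_{F_s}(x,z)}\,dz,\qquad s>-\lambda.$$
This is finite by (2). A lift of $(F_{-\lambda},U)$ expresses $J$ as a finite sum of powers of $s+\lambda$ times convergent Laplace transforms in $s+\lambda$. Hence $J$ is real-analytic on $(-\lambda,\infty)$. For rational $s>0$, (10) gives
$$\frac{J(s)}{P(s)}=\int e^{-\tau(E_F(x,q)+sE_U(x,p))}\,d\gamma.\tag{12}$$

The right side is the Laplace transform in $s$ of a non-negative measure. By Landau's theorem [20, Chap. II, Theorem 5b], such a transform is singular at its abscissa of convergence, if that is finite. The left side has no singularity in $(-\lambda,\infty)$. Therefore the integral converges, and (12) holds, on this whole interval.

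Fix $s>-\lambda$. The left side of (12) stays bounded as $\tau\to\infty$, so $\gamma$-almost everywhere
$$0\le E_F(x,q)+sE_U(x,p)=F_s(x)-F_s(y)-\langle q+sp,x-y\rangle.$$
Using all rational $x$, we find that $q+sp\in\partial F_s(y)$ almost everywhere. The displayed expression is then $E_{F_s}(x,q+sp)$. With $\tau=1$, (12) now says that the two measures compared in (10), weighted by $e^{-F_s^*}$, have the same Laplace transform in $x$. This proves (10).

Letting $s\searrow-\lambda$ also gives $q-\lambda p\in\partial F_{-\lambda}(y)$ almost everywhere. Replacing $F$, $q$ and $P(s)$ by $F_{-\lambda}$, $q-\lambda p$ and $P(s-\lambda)$, we may assume $\lambda=0$.

*Step 2: $P(0)=0$.* Suppose that $P(0)>0$. Put $\delta:=7^{-m}/3$, and choose $r>0$ with $P(s)\ge(1-\delta)P(s+r)$ for $s\in[0,1]$. For $s>0$, the set
$$\Gamma_s(x,\varepsilon):=\{(y,p,q)\mid E_F(x,q)+sE_U(x,p)\le\varepsilon\}$$
has $\gamma$-measure $|\partial_\varepsilon F_s(x)|/P(s)$. These sets decrease with $s$, whereas $\partial_\varepsilon F_{s+r}(x)$ contains a translate of $\partial_\varepsilon F_s(x)$. Hence for $s\in(0,1]$,
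$$\gamma(\Gamma_s(x,\varepsilon)\setminus\Gamma_{s+r}(x,\varepsilon))\le\delta\,\gamma(\Gamma_s(x,\varepsilon)).\tag{13}$$

Fix $x$, $d$ and $\varepsilon>\Delta_{2d}F_s(x)$. Then $\Delta_dF_s\le\varepsilon$ at $x$ and at $x\pm d$. Consequently
$$E_{F_s}(x\pm d,z)\le2E_{F_s}(x,z)+\varepsilon,\qquad E_{F_s}(x,z)\le2E_{F_s}(x\pm d,z)+\varepsilon,$$
and so
$$\Gamma_s(x,\varepsilon)\subset\Gamma_s(x\pm d,3\varepsilon)\subset\Gamma_s(x,7\varepsilon).$$
By (2) and (13), each of the two sets $\Gamma_{s+r}(x\pm d,3\varepsilon)$ misses at most a third of the measure of $\Gamma_s(x,\varepsilon)$. They thus have a common point $(y,p,q)$, at which
$$\Delta_dU(x)\le E_U(x+d,p)+E_U(x-d,p)\le6\varepsilon/r.$$

Letting $\varepsilon\searrow\Delta_{2d}F_s(x)$ and $s\searrow0$, we obtain $r\Delta_dU\le6\Delta_{2d}F$ everywhere. As $d\to0$, this shows that $F-rU/24$ is convex, contrary to $\lambda=0$.

*Step 3: reduction of the dimension.* By (11) and Step 2, $F$ is not full. If $F$ is affine, as it must be when $m=1$, then $P(s)=s^m$ and we take $N=0$. Otherwise we may write $y=(y',y'')\in\mathbb R^l\times\mathbb R^{m-l}$, with $0<l<m$, and assume that $F$ is a full function of $y''$ alone. Then $q'=0$.

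Let $O$ be the projection of $\operatorname{int}\operatorname{dom}U^*$ onto $\mathbb R^l$. For $c\in O$, set
$$U^c(y''):=\min_{y'}\{U(y',y'')-\langle c,y'\rangle\}.$$
This is finite, convex and full in $y''$, and concave in $c$. It is therefore jointly continuous. Moreover $(F+sU^c)^*=F_s^*(sc,\cdot)$, and $(c,p'')\in\partial U(y)$ implies $p''\in\partial U^c(y'')$.

The first component of $q+sp$ is $sp'$. By (10), $\gamma$ is $\sigma$-finite and its image under $p'$ is absolutely continuous and carried by $O$. We may thus disintegrate $\gamma=\int_O\gamma^c\,dc$, with $\gamma^c$ carried by $\{p'=c\}$. Fubini's theorem and the substitution $z'=sc$ show the following for almost every $c$ and all rational $s>0$: the map $q''+sp''$ takes $s^{-l}P(s)\gamma^c$ to Lebesgue measure on $\mathcal R(\partial(F+sU^c))$.

As in (11), it follows that $\tilde P(s):=s^{-l}P(s)$ is a polynomial. Also $\tilde P(0)>0$, because $F$ is full on $\mathbb R^{m-l}$. The induction hypothesis gives, for almost every $c$, an invertible matrix $R_c$ with
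$$\nabla^2U^c=(\nabla^2F)R_c,\qquad\det(sI+R_c^{-1})=\tilde P(s).\tag{14}$$

*Step 4: $R_c$ is constant.* Choose a test function $\varphi\ge0$ and linear coordinates $y''$ with $\langle\nabla^2F,\varphi\rangle=I$. Then $R_c=\langle\nabla^2U^c,\varphi\rangle$. This formula defines a symmetric matrix that depends continuously on $c$, so (14) holds for all $c\in O$. All the $R_c$ have the same eigenvalues.

Let $c$ be the midpoint of $c_1,c_2\in O$, and put
$$\rho:=U^c-\tfrac12(U^{c_1}+U^{c_2})\ge0,\qquad R:=R_c-\tfrac12(R_{c_1}+R_{c_2}).$$
Then $\nabla^2\rho=(\nabla^2F)R$ and $\operatorname{tr}R=0$. If $R\ne0$, there are $d\ne0$ and $\beta>0$ with $Rd=-\beta d$, whence
$$d^\top(\nabla^2\rho)d=-\beta\,d^\top(\nabla^2F)d\le0.$$
On every line parallel to $d$, the function $\rho$ is then concave and non-negative, hence constant. This forces $d^\top(\nabla^2F)d=0$, contrary to the fullness of $F$.

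Thus $R=0$. The three matrices $R_c$, $R_{c_1}$, $R_{c_2}$ have equal Frobenius norms, and one is the midpoint of the other two. Hence $R_{c_1}=R_{c_2}$.

It follows that $U^c(y'')=W(y'')+\langle b(c),y''\rangle+a(c)$ for a fixed convex $W$. Concavity in $c$ for every $y''$ makes $b$ affine, and by changing $W$ we may assume $b(c)=Lc$. Therefore
$$U(y)=\sup_{c\in O}\{\langle c,y'\rangle+U^c(y'')\}=V(y'+L^\top y'')+W(y'')$$
for a convex function $V$. In the coordinates $(y'+L^\top y'',y'')$, the claim holds with $N=\operatorname{diag}(0,R_c^{-1})$. A linear change of coordinates replaces $N$ by a similar matrix, so the proof is complete. □

**Lemma 6** *Let $t\in\mathbb R^k$ and let $Y\subset D$ be Borel. Suppose that a convex $\psi:\mathbb R^m\to\mathbb R$ is differentiable at the points of $Y$, with $\nabla\psi=\nabla u_t$ there. Then $d\mu_\psi=P_y(t)\,d\mu$ on $Y$. For $\mu$-almost every $y\in Y$, we also have $P_y(t+s\mathbf 1)>0$ for all $s>0$.*

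*Proof* For large $s$, the convex functions $\psi+su$ and $u_{t+s\mathbf 1}$ have the same gradients on $Y$. Hence $d\mu_{\psi+su}=P_y(t+s\mathbf 1)\,d\mu$ on $Y$. Both sides are polynomials, so this holds for all $s\ge0$. Now take $s=0$ for the first claim, and use (3) for the second. □

*Proof (Theorem 1)* We may assume that $u$ is full.

*The determinant.* By Lusin's theorem, Lemma 4 applies at $\mu$-almost every $y\in D$. The limit $U$ is full by Lemma 4(i). Choose a test function $\varphi\ge0$ with $S:=\langle\nabla^2U,\varphi\rangle\succ0$, and set
$$S_i:=\langle\nabla^2U_i,\varphi\rangle,\qquad A_i:=S^{-1/2}S_iS^{-1/2}.$$
For $t\ge0$, Lemma 4(iii) allows us to apply Lemma 5 with $F=U_t$ and $P(s)=P_y(t+s\mathbf 1)$. Testing with $\varphi$ identifies $N$ as $S^{-1}S_t$, which is similar to $A_t$. This proves (5) for $t\ge0$, and hence for all $t$. In particular, the eigenvalues of $A_t(y)$ are determined by $P_y$, and are Borel in $y$.

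By linearity, $\nabla^2U_t=(\nabla^2U)S^{-1}S_t$ for all $t\in\mathbb R^k$. Test this with $\tilde\varphi+\delta\varphi$, for any test function $\tilde\varphi\ge0$ and $\delta>0$. The two resulting symmetric matrices have the eigenvalues of $A_t$ as their relative eigenvalues. Letting $\delta\searrow0$, we find that
$$U_t-\lambda_{\min}(A_t)U\ \text{ is convex}.\tag{15}$$

*The linearisation errors.* Say that $u_t$ is *supported* at $y\in D$ if $e_{u_t}(\cdot;y)\ge0$ near $y$. This is a Borel condition on $y$. We show that for each fixed $t$ and $\mu$-almost every $y\in D$,
$$A_t(y)\succ0\ \implies\ u_t\text{ is supported at }y\ \implies\ A_t(y)\succeq0.\tag{16}$$
Applying (16) to $t-\lambda\mathbf 1$ for rational $\lambda$ proves (6) for rational $t$. Both sides of (6) are $1$-Lipschitz in $t$ for the maximum norm, so (6) then holds for all $t$.

For the second implication, fix an open ball $O$ with rational centre and radius. Let $Y$ consist of the $y\in D\cap O$ with $e_{u_t}(\cdot;y)\ge0$ on $O$. If $Y\ne\emptyset$, the supremum $\psi$ of the tangent affine functions at points of $Y$ is finite and convex. It satisfies $\psi\le u_t$ on $O$, with equality on $Y$, so $\nabla\psi=\nabla u_t$ on $Y$. Lemma 6 and (5) give $A_t\succeq0$ almost everywhere on $Y$.

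Suppose that the first implication fails on a set of positive measure. Choose a compact subset $X$ of it, of positive measure, on which $P_y$ is continuous. Apply Lemma 4 at a point $y\in X$, and put $\lambda:=\lambda_{\min}(A_t(y))>0$. By (15) and Lemma 4(i), there is $v_0$ with
$$U_t(x)\ge\langle v_0,x\rangle+\lambda(\|x\|-1),\qquad U_t(0)=0.$$
For large $j$ and all $v\in B(v_0,\lambda/2)$, the minimisers of $u_t^j-\langle v,\cdot\rangle$ over $B(0,3)$ are therefore interior points. Let $Y_j$ be the compact set of all these minimisers. By the choice of $X$, it is disjoint from $X_j$.

The convex function
$$\psi(x):=\max_{v\in B(v_0,\lambda/2)}\Big\{\langle v,x\rangle+\min_{B(0,3)}\big(u_t^j-\langle v,\cdot\rangle\big)\Big\}$$
satisfies $\psi\le u_t^j$ on $B(0,3)$, with equality on $Y_j$, and $\partial\psi(Y_j)\supset B(v_0,\lambda/2)$. Put $\tau:=\max_it_i>0$. Then $\tau u^j-u_t^j$ is convex, and $\chi:=\psi+\tau u^j-u_t^j$ touches $\tau u^j$ from below at the points of $Y_j$. Hence $\partial\chi\subset\tau\,\partial u^j$ on $Y_j$, and (3) gives
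$$|B(v_0,\lambda/2)|\le\mu_\psi(Y_j)\le\mu_\chi(Y_j)\le\tau^m\mu_{u^j}(B(0,3)\setminus X_j).$$
This contradicts Lemma 4(ii). □

**Corollary 1** *At $\mu$-almost every $y\in D$, the following hold.*

(i) *The density $\rho_{i_1\dots i_m}(y)$ of the mixed Monge–Ampère measure of $u_{i_1},\dots,u_{i_m}$ with respect to $\mu$ is the mixed discriminant of $A_{i_1}(y),\dots,A_{i_m}(y)$. In particular, when $k,m\ge2$,*
$$\rho_{12i_3\dots i_m}^2\ge\rho_{11i_3\dots i_m}\,\rho_{22i_3\dots i_m}.$$

(ii) *For every $t\in\mathbb R^k$, the polynomial $s\mapsto P_y(t+s\mathbf 1)$ has only real roots.*

(iii) *Modulo functions that are $o(e_u(x;y))$ as $x\to y$, the errors $e_{u_i}(\cdot;y)$ span a space of dimension at most $m(m+1)/2$, however large $k$ is.*

*Proof* Claims (i) and (ii) follow from (5) and Alexandrov's inequality for mixed discriminants [18, Sect. 5.5]. By (6), $e_{u_t}=o(e_u)$ exactly when $A_t=0$, which gives (iii). □

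**Corollary 2** *Under the assumptions of Lemma 6, for $\mu$-almost every $y\in Y$,*
$$e_\psi(x;y)=e_{u_t}(x;y)+o(e_u(x;y))\quad\text{as }x\to y.$$

*Proof* Apply Theorem 1 to $(u_1,\dots,u_k,\psi)$, noting that $\mu_{u+\psi}\ge\mu$. The functions $\pm(\psi-u_t)$ have the same gradient on $Y$ as the zero function. By Lemma 6, the matrix of $\psi-u_t$ therefore vanishes almost everywhere on $Y$. Hence $e_\psi-e_{u_t}=o(e_u+e_\psi)$. The claim follows because $e_{u_t}=O(e_u)$. □

*Example 1* Let $\phi$ be a primitive of a continuous increasing bijection of $\mathbb R$ whose derivative vanishes almost everywhere. Then $g(y):=\sum_i\phi(y_i)$ is strictly convex and continuously differentiable. The measure $\mu_g$ is carried by the points where every $\phi''(y_i)=+\infty$. Theorem 1 applies at almost all these points, to $g$ together with any finite family of differentiable convex functions.

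The next example shows that the restriction to $D$ is needed, so (5) is not preserved under limits of smooth functions.

*Example 2* On $\mathbb R^3$, let $u_1(y)=\|y\|$ and $u_2(y)=\|(y_1,y_2)\|$. The subdifferential of $su_1+u_2$ at zero is the $s$-neighbourhood of a unit disc. Its volume is
$$\tfrac{4\pi}3s^3+\pi^2s^2+2\pi s.$$
This polynomial has non-real roots, since $\pi^2<32/3$. Hence (5) fails at the origin, which is an atom of $\mu$.

## 4 Points of non-differentiability

Let $V(y)$ be the linear space parallel to the affine hull of $\partial u(y)$, and let $l=l(y)$ be its dimension. The linear space
$$W(y):=\{(t,z)\in\mathbb R^k\times\mathbb R^m\mid z\in p_t+V(y)\}$$
does not depend on the choice of $p_i\in\partial u_i(y)$. On $V(y)^\perp$, the directional derivative of $u_i$ at $y$ is $\langle p_i,\cdot\rangle$. Therefore
$$y\text{ is a local minimiser of }u_t-\langle z,\cdot\rangle\ \implies\ (t,z)\in W(y).\tag{17}$$
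We regard the empty matrix as positive definite, with determinant one. Zero-dimensional Hausdorff and Lebesgue measure mean counting measure.

**Theorem 2** *For $\mu$-almost every $y\in\mathbb R^m$ there is a linear map $H_y$ from $W(y)$ to the symmetric matrices of order $m-l(y)$ such that, for all $t\ge0$, we have $H_y(t,z)\succeq0$ for $z\in\partial u_t(y)$, and*
$$P_y(t)=\frac{\int_{\partial u_t(y)}\det H_y(t,z)\,d\mathcal H^l(z)}{\int_{\partial u(y)}\det H_y(\mathbf 1,z)\,d\mathcal H^l(z)}.\tag{18}$$

The points with $l=m$ are the countably many atoms of $\mu$, where (18) is immediate. For the other points, we construct $H_y$ by minimising out the directions of non-smoothness, as in the $\mathcal U$-Lagrangian of [16].

Partition these points into countably many bounded Borel sets $X$ with the following properties. On $X$, the dimension $l<m$ is constant, and a fixed coordinate projection $\pi$ maps $V(y)$ bijectively onto $\mathbb R^l$. Also, a fixed rational basis $\omega_1,\dots,\omega_{k+l}$ of $\mathbb R^k\times\mathbb R^l$ lies in
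$$\Omega(y):=\{(t,c)\mid t\ge0,\ c\in\operatorname{int}\pi\partial u_t(y)\}$$
for all $y\in X$. Such a partition exists because $\Omega(y)$ has interior points. Note that $\Omega(y)$ is closed under addition. When $l=0$, we use the standard basis.

Fix one $X$, and write $x=(x',x'')$ with $x'=\pi x$. For $y\in X$, the space $W(y)$ consists of the points $(t,(c,L_y(t,c)))$, for a linear map $L_y$. We use $\omega=(t,c)$ as its coordinates, and set
$$u_\omega(x):=u_t(x)-\langle c,x'\rangle,\qquad w_\omega(x''):=\inf_{x'}u_\omega(x',x'').$$
If $\omega\in\Omega(y)$, there are $\delta,C>0$ with
$$u_\omega(x)\ge u_\omega(y)+\delta\|x'-y'\|-C\|x''-y''\|.$$
Thus $w_\omega$ is finite and convex, and the infimum is attained. For $x''=y''$ it is attained only at $y'$. Moreover, $z''\in\partial w_\omega(y'')$ exactly when $(c,z'')\in\partial u_t(y)$. Hence
$$w_\omega(y'')=u_\omega(y),\qquad\nabla w_\omega(y'')=L_y\omega.\tag{19}$$

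In particular, $y\mapsto y''$ is injective on $X$, and we identify $X$ with its image. Let $w:=\sum_jw_{\omega_j}$, and let $\nu$ be the restriction of $\mu_w$ to $X$. Theorem 1, applied to the functions $w_{\omega_j}$, gives matrices $A_j(y'')$ for $\nu$-almost every $y\in X$. For $\omega=\sum_js_j\omega_j$, define
$$H_y(\omega):=\sum_js_jA_j(y''),\qquad\Lambda_\omega:=\sum_js_jw_{\omega_j}.$$

Write $e(x''):=e_w(x'';y'')$. By (19) and Corollary 2, for $\nu$-almost every $y\in X$,
$$w_\omega=\Lambda_\omega+o(e)\ \text{ as }x''\to y'',\quad\text{for every rational }\omega\in\Omega(y).\tag{20}$$
Fix a Borel subset of $X$ of full $\nu$-measure on which (20) and the conclusions of Theorem 1 for the $w_{\omega_j}$ hold, with $e>0$ away from $y''$. We call its points, and also the atoms of $\mu$, *regular*.

**Lemma 7** *Let $t\in\mathbb R^k$, and let $O$ be an open ball. Let $\Sigma\subset(X\cap O)\times\mathbb R^l$ be a Borel set such that, for each $(y,c)\in\Sigma$, the point $y$ minimises $u_t-\langle(c,L_y(t,c)),\cdot\rangle$ over $O$. Then $H_y(t,c)\succeq0$ almost everywhere on $\Sigma$ for $d\nu(y)\,dc$, and*
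$$|\{(c,L_y(t,c))\mid(y,c)\in\Sigma\}|=\int_\Sigma\det H_y(t,c)\,d\nu(y)\,dc.\tag{21}$$

*Proof* Fix $c$ for which $Y:=\{y\mid(y,c)\in\Sigma\}$ is non-empty, and put $\omega:=(t,c)$. Since $u_t$ is Lipschitz on $O$, the function
$$\psi(x''):=\sup_{y\in Y}\{u_\omega(y)+\langle L_y\omega,x''-y''\rangle\}$$
is finite and convex. We have $\psi(x'')\le u_\omega(x)$ on $O$, with equality on $Y$.

For $y\in Y$, any $z''\in\partial\psi(y'')$ thus makes $y$ a local minimiser of $u_t-\langle(c,z''),\cdot\rangle$. By (17), $z''=L_y\omega$. Hence $\psi$ is differentiable on $Y$, with $\nabla\psi=\nabla\Lambda_\omega$. Lemma 6, applied to the $w_{\omega_j}$, shows that $H_y(\omega)\succeq0$ almost everywhere on $Y$, and that
$$|\{L_y\omega\mid y\in Y\}|=\int_Y\det H_y(\omega)\,d\nu(y).$$
The set in (21) is analytic, hence measurable, and Fubini's theorem completes the proof. □

*Proof (Theorem 2)* For $t\ge0$ and a Borel set $Y\subset X$, apply Lemma 7 to $\Sigma=\{(y,c)\mid y\in Y,\ c\in\pi\partial u_t(y)\}$. This gives
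$$\mu_{u_t}(Y)=\int_Y\int_{\pi\partial u_t(y)}\det H_y(t,c)\,dc\,d\nu(y).$$
Taking $t=\mathbf 1$, we see that $\mu$-almost every point is regular, and that the denominator of (18) is positive there. Dividing the densities gives (18), since the Jacobian of $\pi$ on $V(y)$ cancels.

Outside one null set, this argument applies to all rational $t$ with positive entries. It also gives $H_y(t,c)\succeq0$ for almost all $c\in\pi\partial u_t(y)$. Both conclusions extend by continuity. □

## 5 Local optimality

We return to $f=g-h$, and take $u_1=g$ and $u_2=h$. Following [19], put
$$C_0(y):=\{v\mid v+\partial h(y)\subset\partial g(y)\}.$$
Every local minimiser $y$ of $f_v:=f-\langle v,\cdot\rangle$ has $v\in C_0(y)$. Consider the stronger condition
$$y\text{ is regular},\qquad v\text{ is interior to }C_0(y)\text{ within }v+V(y),\qquad H_y((1,-1),v)\succ0.\tag{SOC}$$
The regular points and the maps $H_y$ do not depend on $v$.

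**Theorem 3** *Let $g,h:\mathbb R^m\to\mathbb R$ be convex. For every $v$, each point satisfying* (SOC) *is a strict local minimiser of $f_v$. For Lebesgue-almost every $v$, every local minimiser of $f_v$ satisfies* (SOC).

*Proof* If $l(y)=m$, then (SOC) reads $v\in\operatorname{int}C_0(y)$, which is a known sufficient condition [19, Remark 1]. There are only countably many such $y$, and the boundary of each convex set $C_0(y)$ is null. This settles both claims for these points, so we work in one of the sets $X$ of Sect. 4.

*Necessity.* Fix a rational open ball $O$, and put $t=(1,-1)$. Let $\Sigma$ consist of the pairs $(y,c)\in(X\cap O)\times\mathbb R^l$ such that, for $v=(c,L_y(t,c))$, the point $y$ minimises $f_v$ over $O$ but (SOC) fails.

The pairs with $y$ not regular, or with $c$ on the boundary of $\pi C_0(y)$, form a null set for $d\nu\,dc$. At the remaining pairs, $H_y(t,c)$ is not positive definite. It is positive semidefinite almost everywhere by Lemma 7, so the integral in (21) vanishes. The corresponding vectors $v$ therefore form a null set. By (17), the countably many choices of $X$ and $O$ account for all local minimisers.

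*Sufficiency.* Assume (SOC), and put $\omega^*:=((1,-1),v')$, so that $v''=L_y\omega^*$. The compact set $v'+\pi\partial h(y)$ lies in $\operatorname{int}\pi\partial g(y)$. Choose finitely many rational points $c_i\in\operatorname{int}\pi\partial g(y)$ whose convex hull contains its $2\delta$-neighbourhood, for some $\delta>0$. Let $\mathcal F\subset\Omega(y)$ consist of the $\omega_j$ and the vectors $((1,0),c_i)$, and let $\bar\omega$ be the sum of its elements.

For $x$ near $y$, choose $\bar x=(\bar x',x'')$ with $u_{\bar\omega}(\bar x)=w_{\bar\omega}(x'')$. By (20),
$$\sum_{\omega\in\mathcal F}\big(u_\omega(\bar x)-w_\omega(x'')\big)=w_{\bar\omega}(x'')-\sum_{\omega\in\mathcal F}w_\omega(x'')=o(e).$$
The terms on the left are non-negative, so each is $o(e)$. By linearity, the terms with $\omega=\omega_j$ give
$$u_{\omega^*}(\bar x)=\Lambda_{\omega^*}(x'')+o(e).\tag{22}$$
The terms with $\omega=((1,0),c_i)$ give, uniformly for $c$ in the convex hull of the $c_i$,
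$$g(x)-g(\bar x)\ge\langle c,x'-\bar x'\rangle-o(e).$$

Take $q\in\partial h(x)$. For $x$ close to $y$, this convex hull contains $B(v'+q',\delta)$. Also $h(x)-h(\bar x)\le\langle q',x'-\bar x'\rangle$. Hence
$$u_{\omega^*}(x)\ge u_{\omega^*}(\bar x)+\delta\|x'-\bar x'\|-o(e).$$
Combine this with (22) and (19), and apply (6) to $\Lambda_{\omega^*}$. We obtain
$$f_v(x)-f_v(y)\ge\delta\|x'-\bar x'\|+\big(\lambda_{\min}(H_y(\omega^*))-o(1)\big)\,e(x'').$$
The last term is positive when $x''\ne y''$ and $x$ is close to $y$. When $x''=y''$, it vanishes and $\bar x=y$. In either case $f_v(x)>f_v(y)$ for $x\ne y$ near $y$. □

**Corollary 3** *For almost every $v$, the following are equivalent at every $y\in\mathbb R^m$.*

(i) *$y$ is a local minimiser of $f_v$.*

(ii) *$v+\partial_\varepsilon h(y)\subset\partial_\varepsilon g(y)$ for all sufficiently small $\varepsilon\ge0$.*

(iii) (SOC) *holds.*

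*Proof* Theorem 3 shows that (i) implies (iii), and that (iii) implies strict local optimality. The latter implies (ii) by [19, Theorem 1], and (ii) implies (i) by [11]. □

*Remark 1* At a regular point $y\in D$, (SOC) reads $\nabla f(y)=v$ and $A_1(y)-A_2(y)\succ0$. By (5), the matrix inequality says that all coefficients of $s\mapsto P_y(s+1,s-1)$ are positive. The continuum of inclusions (1) is thus replaced by $m$ linear inequalities between densities of mixed Monge–Ampère measures.

The exceptional set of $v$ cannot be removed, as $g(y)=y^4+y^2$ and $h(y)=y^2$ show at $v=0$.

## 6 Discussion

Theorems 1 and 2 also describe mixed area measures. Let $K_1,\dots,K_k\subset\mathbb R^{m+1}$ be convex bodies, and let $u_i(y)$ be the support function of $K_i$ at $(y,-1)$. Under central projection, $\mu_{u_t}$ is the surface area measure of $\sum_it_iK_i$ on the lower open hemisphere, times a positive weight independent of $t$. Finitely many hemispheres cover the sphere. For strictly convex bodies, the densities of the mixed area measures with respect to the area measure of $\sum_iK_i$ are therefore mixed discriminants almost everywhere. For arbitrary bodies, they are given by (18).

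For absolutely continuous parts, this description is classical; see [18]. For $m=1$, Theorem 1 amounts to the differentiation of one measure with respect to another. We know of no earlier determinant formula for general singular parts in higher dimensions. Two results are close in spirit. Alberti's rank-one theorem [1] describes the singular part of the matrix-valued measure $\nabla^2u$, but with respect to its total variation, which may be singular to $\mu$. Dinew [8] transfers one matrix inequality, the bound of a mixed discriminant from below by a geometric mean of determinants, to complex Monge–Ampère measures that do not charge pluripolar sets. Corollary 1(iii) is a second-order analogue of Cheeger's finite-dimensionality theorem for Lipschitz functions [7].

Some of the tools have precedents too. Covering lemmas for sections were developed under a doubling condition in [5], and the argument of [12] was applied to differences of convex functions in [13]. The disintegration of Lebesgue measure along the faces of a single convex function, which is related to (21), is studied in [6]; see also the appendix of [3]. Second-order objects were obtained from $\varepsilon$-subdifferentials in [15] through the scaling $\sqrt\varepsilon$. Lemma 4 instead uses a linear map for each scale, which allows it to reach points such as those of Example 1.
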